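# A Short Proof for Collaborative PAC Learning via Inverse Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Chen, Zhang and Zhou [5] that $k$ players can collaboratively PAC learn a class of VC dimension $d$ from $O((d+k)\ln(k/\delta)/\epsilon)$ samples. We give a proof that fits on a page. It follows one potential, built from the reciprocal of a player's share of the total weight, and uses one tail bound, Markov's inequality. The same potential proves the theorem for the original algorithm of [5], with its constants unchanged. Its higher moments give the sharper bound $O((d\ln k+k\ln(k/\delta))/\epsilon)$.

## 1 Introduction

Collaborative PAC learning, introduced by Blum et al. [3], asks for one classifier that serves several populations. There is a class $\mathcal F$ of functions $\mathcal X\to\{0,1\}$ of VC dimension $d$, and there are $k\ge2$ players. Player $i$ holds a distribution $D_i$ over examples $(x,y)$, and all labels come from one unknown $f^*\in\mathcal F$. Write $\mathrm{err}_D(f)=\Pr_{(x,y)\sim D}[f(x)\ne y]$. Given $\epsilon,\delta\in(0,1)$, the learner adaptively requests independent samples from the players. It must output a function $g$, not necessarily in $\mathcal F$, such that
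$$\Pr\big[\mathrm{err}_{D_i}(g)\le\epsilon\text{ for every }i\big]\ge1-\delta .$$

Giving each player a full training set multiplies the cost of ordinary PAC learning by $k$. The main theorem of Chen, Zhang and Zhou [5, Theorem 4] shows that
$$O\!\left(\frac{(\ln k+\ln\delta^{-1})(d+k)}{\epsilon}\right)\tag{1}$$
samples suffice. This is an overhead of only $O(\ln k)$ when $k=O(d)$ and $\delta$ is constant.

Their algorithm repeatedly trains on a weighted mixture of the players, tests the result on each player, and doubles the weights of those who reject it. Within the budget (1), each training call and each test may fail with constant probability. Most of their analysis goes into controlling these failures. Our aim is a proof in which they never have to be counted.

**Our Results.** We import one result, the single-distribution learner that [5] also uses as a black box. The usual measurability conventions apply.

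> **Fact** (Hanneke [11]). For all $\epsilon,\delta\in(0,1)$ there is a learner $\mathcal L_{\epsilon,\delta}$ with the following guarantee. Given $\mathbb S_{\epsilon,\delta}=O((d+\ln\delta^{-1})/\epsilon)$ independent samples from any distribution $D$ labeled by a member of $\mathcal F$, it outputs a function $f$ that satisfies $\mathrm{err}_D(f)\le\epsilon$ with probability at least $1-\delta$.

Section 2 is a complete proof of (1) for all $k,d,\epsilon,\delta$ (Theorem 3). It rests on two observations.

1. We measure a classifier by the *probability that the test rejects it*. The test is an unbiased estimate of this quantity by definition, so there is no event "the test fails" to control.
2. A player's share of the total weight starts at $1/k$ and never exceeds $1$. Its reciprocal shrinks in expectation when that player is much more likely to reject than the weighted average player. This cannot happen in many rounds.

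The remaining sections are not needed for (1). Section 3 recovers Theorem 4 of [5] for the very algorithm stated there (Theorem 4). Section 4 improves (1) to $O((d\ln k+k\ln(k/\delta))/\epsilon)$ (Theorem 5), a bound that to our knowledge has not been stated before. The lower bound in [5] is a separate result, which we neither use nor reprove.

**Related Work.** The scheme of training on a mixture, doubling weights and voting is that of [5] and of the independent work of Nguyen and Zakynthinou [12]. The closest earlier argument, and the simplest we know, is the analysis of Algorithm R2 in [12]. It already applies Markov's inequality to the total weight, although its stated bound is somewhat weaker than (1). The three proofs compare as follows.

| Step | Chen et al. [5] | Nguyen–Zakynthinou [12] | Section 2 |
|---|---|---|---|
| Accuracy of one test | Chernoff, both tails | Chernoff, both tails | not needed |
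| Weight of poorly served players | Markov over players | Markov over players | not needed |
| Number of misleading tests | Chernoff | Azuma | not needed |
| Growth of the weights | Jensen, Azuma | union bound over rounds, Markov | Lemma 1, Markov |
| Final vote | counting good rounds | counting good rounds | linearity of expectation |

Haghtalab, Montasser and Qiao [9] analyze a related scheme through AdaBoost margins. They make every test reliable, which costs an extra factor $\ln k$ in the testing term. Another line of work combines regret bounds with martingale concentration [2, 8], including Freedman's inequality [14]. It leads to near-optimal agnostic bounds [13, 15]. Bounded label noise is studied in [10].

Our ingredients have precedents elsewhere. Rejecting a hypothesis at its first mistake on a random sample is Angluin's simulation of an equivalence query [1]. The logarithm of an inverse share is the relative-entropy potential of Freund and Schapire [7]. Bounding expected posterior odds and then applying Markov's inequality is how Burnashev and Zigangirov analyze noisy binary search [4]. The exponential factor in our potential is the usual device behind martingale tail bounds, and the factor-two bound for a majority vote is folklore. Spreading a testing budget of order $\ln(k/\delta)$ over the rounds, as we do in Section 4, appears at rate $\epsilon^{-2}$ in [2, Theorem 7].

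## 2 The Basic Algorithm

Algorithm 1 is the scheme of [5, 12] with a simpler test: a player draws about $1/\epsilon$ examples and rejects the classifier if it makes any mistake on them. To sample from a mixture $\sum_jp_jD_j$, we pick $j$ with probability $p_j$ and query player $j$. Ties in the plurality vote are broken by any fixed rule.

> **Algorithm 1** (OneMistake)
>
> 1. Set $m=\lceil1/\epsilon\rceil$, $T=\lceil10\ln(k^2/\delta)\rceil$ and $w_1=\dots=w_k=1$.
> 2. For $t=0,\dots,T-1$:
>    - *Mix.* Set $p^{(t)}_j=w_j/\sum_\ell w_\ell$ and $D^{(t)}=\sum_jp_j^{(t)}D_j$.
>    - *Train.* Obtain $g^{(t)}$ by running $\mathcal L_{\frac1{100m},\frac1{100}}$ on fresh samples from $D^{(t)}$.
>    - *Test.* Each player $j$ draws $m$ fresh samples from $D_j$, and *rejects* if $g^{(t)}$ misclassifies at least one.
>    - *Update.* Double $w_j$ for each player $j$ who rejects.
> 3. Output $g=\mathrm{Plurality}(g^{(0)},\dots,g^{(T-1)})$.

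Let $p^{(T)}$ denote the normalized final weights. Let $q_j(f)$ be the probability that player $j$'s test rejects a fixed function $f$, and put
$$\bar q^{(t)}=\sum_jp^{(t)}_j\,q_j(g^{(t)}),\qquad Q_i=\sum_{t=0}^{T-1}q_i(g^{(t)}).$$

The first lemma says that if rejections are unlikely on weighted average, then $Q_i$ is small for every player. It holds for any learner, any test on fresh samples, and any $T$.

**Lemma 1.** *Suppose that $\mathbb E[\bar q^{(t)}\mid\text{rounds }0,\dots,t-1]\le\alpha$ for every $t$. Then $\mathbb E\,e^{Q_i/2}\le k\,e^{2\alpha T}$ for every player $i$.*

*Proof.* Fix $i$ and define
$$\Phi^{(t)}=\frac1{p_i^{(t)}}\exp\Big(\frac12\sum_{s<t}q_i(g^{(s)})\Big).\tag{2}$$
Then $\Phi^{(0)}=k$ and $\Phi^{(T)}\ge e^{Q_i/2}$.

Condition on the rounds before $t$. Let $X_j\in\{0,1\}$ indicate that player $j$ rejects in round $t$, so that $w_j$ is multiplied by $1+X_j$. Since $\frac1{1+X_i}=1-\frac{X_i}2\le1$,
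$$\frac{p_i^{(t)}}{p_i^{(t+1)}}=\frac{1+\sum_jp_j^{(t)}X_j}{1+X_i}\le1-\frac{X_i}2+\sum_jp_j^{(t)}X_j .$$
Given $g^{(t)}$, the mean of $X_j$ is $q_j(g^{(t)})$. Writing $q=q_i(g^{(t)})\in[0,1]$, we obtain
$$\mathbb E\Big[\frac{\Phi^{(t+1)}}{\Phi^{(t)}}\,\Big|\,g^{(t)}\Big]\le e^{q/2}\Big(1-\frac q2+\bar q^{(t)}\Big)\le1+2\bar q^{(t)},$$
because $e^x(1-x)\le1$ and $e^{1/2}<2$. Averaging over $g^{(t)}$ and then over the earlier rounds gives $\mathbb E\,\Phi^{(t+1)}\le(1+2\alpha)\,\mathbb E\,\Phi^{(t)}$. Hence $\mathbb E\,\Phi^{(T)}\le ke^{2\alpha T}$. ∎

The second lemma says that an inaccurate vote forces $Q_i$ to be large. It holds for every fixed sequence $g^{(0)},\dots,g^{(T-1)}$.

**Lemma 2.** *For the test of Algorithm 1, $\mathrm{err}_{D_i}(g)>\epsilon$ implies $Q_i>0.3\,T$.*

*Proof.* Draw one batch of $m$ samples from $D_i$. By linearity, $Q_i$ is the expected number of indices $t$ for which $g^{(t)}$ makes a mistake on this batch. With probability at least $1-(1-\epsilon)^m\ge1-1/e>0.6$, the batch contains an example that $g$ misclassifies. At least $T/2$ of the voters misclassify that example too. ∎

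The main theorem follows by putting the two lemmas together.

**Theorem 3.** *Let $g$ be the output of Algorithm 1.*

1. *The probability that $\mathrm{err}_{D_i}(g)>\epsilon$ for some $i$ is at most $\delta$.*
2. *Every run draws $O\big((\ln k+\ln\delta^{-1})(d+k)/\epsilon\big)$ samples.*

*Proof.* A union bound over the $m$ test samples gives $q_j(f)\le m\cdot\mathrm{err}_{D_j}(f)$. Therefore
$$\bar q^{(t)}\le\min\big\{1,\ m\cdot\mathrm{err}_{D^{(t)}}(g^{(t)})\big\}.\tag{3}$$
Given the earlier rounds, $D^{(t)}$ is a fixed distribution labeled by $f^*$, so the right side exceeds $0.01$ with probability at most $0.01$. Thus Lemma 1 applies with $\alpha=0.02$. By Lemma 2 and Markov's inequality,
$$\Pr[\mathrm{err}_{D_i}(g)>\epsilon]\le\Pr\big[e^{Q_i/2}>e^{0.15T}\big]\le k\,e^{0.04T-0.15T}\le k\,e^{-T/10}\le\frac\delta k .$$
Summing over $i$ proves the first claim. For the second, each of the $T$ rounds draws $\mathbb S_{\frac1{100m},\frac1{100}}+km=O((d+k)/\epsilon)$ samples. ∎

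The learner enters only through its accuracy guarantee, and Lemma 2 holds for any label set. As in [5], the reduction therefore applies to any class that has a single-distribution PAC learner.

## 3 The Original Algorithm via the Same Potential

Theorem 4 of [5] is stated for a particular algorithm, MWeights. With counts rounded up to integers, it differs from Algorithm 1 in three places.

1. It runs for $T=\lceil2000\ln(k/\delta)\rceil$ rounds.
2. It trains with $\mathcal L_{\frac\epsilon{120},\frac1{100}}$.
3. Each player draws $n=\lceil432\ln(100)/\epsilon\rceil$ test samples, and rejects if the empirical error exceeds $\epsilon/6$.

Lemma 1 applies unchanged, with $q_j$ now referring to this test. We only need to recompute $\alpha$ and recheck the conclusion of Lemma 2.

**Theorem 4** (Chen, Zhang and Zhou). *Both conclusions of Theorem 3 hold for MWeights.*

*Proof.* Markov's inequality gives $q_j(f)\le\frac6\epsilon\,\mathrm{err}_{D_j}(f)$, so $\bar q^{(t)}\le\min\{1,\frac6\epsilon\,\mathrm{err}_{D^{(t)}}(g^{(t)})\}$. We may therefore take $\alpha=\frac6{120}+\frac1{100}=0.06$.

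Suppose $\mathrm{err}_{D_i}(g)>\epsilon$, and let $\theta$ be the fraction of voters whose error on $D_i$ exceeds $\epsilon/4$. Consider $D_i$ conditioned on $g(x)\ne y$. Under this distribution the other voters each have error at most $1/4$, while the average error of all voters is at least $1/2$. So $\theta+(1-\theta)/4\ge1/2$, that is, $\theta\ge1/3$.

A voter with error $\mu>\epsilon/4$ is accepted only if its empirical error is below $2\mu/3$. By Chebyshev's inequality, this has probability at most
$$\frac{\mu/n}{(\mu/3)^2}<\frac{36}{n\epsilon}<0.02 .$$
Hence $Q_i\ge0.98\,T/3>0.3\,T$. Lemma 1 and Markov's inequality now give
$$\Pr[\mathrm{err}_{D_i}(g)>\epsilon]\le k\,e^{0.12T-0.15T}\le k(\delta/k)^{60}\le\delta/k,$$
and we sum over $i$. Each round again draws $O((d+k)/\epsilon)$ samples. ∎

## 4 Cheaper Confidence via Higher Moments

Algorithm 1 gains confidence by running more rounds, and pays for a new training set in each. This produces the term $d\ln\delta^{-1}$ in (1). To remove it, we define **Algorithm 2** by making three changes to Algorithm 1. Let $r=\lceil\ln(k/\delta)/\ln k\rceil$.

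1. It runs for $T=\lceil20\ln k\rceil$ rounds.
2. It trains with $\mathcal L_{\frac1{100m},\,\beta}$, where $\beta=e^{-2r}/100$.
3. In each round, every player runs the test $r$ times on fresh samples, and its weight is multiplied by $2^{1/r}$ for each rejection.

Here $q_j$ still refers to a single test, so Lemma 2 and inequality (3) remain valid. We bound the $r$-th moment of the potential (2) in place of its mean.

**Theorem 5.** *Let $g$ be the output of Algorithm 2.*

1. *The probability that $\mathrm{err}_{D_i}(g)>\epsilon$ for some $i$ is at most $\delta$.*
2. *Every run draws $O\big((d\ln k+k\ln(k/\delta))/\epsilon\big)$ samples.*

*Proof.* Fix $i$ and condition on the rounds before $t$. For $a=1,\dots,r$, let $X_{j,a}$ indicate that player $j$'s $a$-th test in round $t$ rejects, and put $Y_a=\sum_jp_j^{(t)}X_{j,a}\in[0,1]$.

Since $2^x\le1+x$ on $[0,1]$, the total weight grows by a factor of at most $1+\frac1r\sum_aY_a\le\exp(\frac1r\sum_aY_a)$. Using $2^{-X_{i,a}}=1-X_{i,a}/2\le1$ and $e^x\le1+2x$ on $[0,1]$, we get
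$$\Big(\frac{p_i^{(t)}}{p_i^{(t+1)}}\Big)^r\le\prod_{a=1}^r2^{-X_{i,a}}e^{Y_a}\le\prod_{a=1}^r\Big(1-\frac{X_{i,a}}2+2Y_a\Big).$$
Write $q=q_i(g^{(t)})$. Given $g^{(t)}$, the $r$ factors on the right are independent, each with mean $1-q/2+2\bar q^{(t)}\le e^{-q/2+2\bar q^{(t)}}$. Hence
$$\mathbb E\Big[\Big(\frac{\Phi^{(t+1)}}{\Phi^{(t)}}\Big)^r\,\Big|\,g^{(t)}\Big]\le e^{2r\bar q^{(t)}}.$$
By (3), the average of the right side over $g^{(t)}$ is at most
$$e^{0.02r}+\beta e^{2r}=e^{0.02r}+0.01\le e^{0.03r}.$$
Iterating over the rounds yields $\mathbb E\,e^{rQ_i/2}\le\mathbb E\big[(\Phi^{(T)})^r\big]\le(ke^{0.03T})^r$. By Lemma 2 and Markov's inequality,
$$\Pr[\mathrm{err}_{D_i}(g)>\epsilon]\le\big(k\,e^{0.03T-0.15T}\big)^r\le k^{-r}\le\frac\delta k .$$
Summing over $i$ proves the first claim.

Each round draws $O((d+r)/\epsilon)$ training samples and $krm$ test samples. The second claim follows because $T=O(\ln k)$ and $r\ln k\le2\ln(k/\delta)$. ∎

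Theorem 5 implies both upper bounds of [5], namely (1) and the bound $O\big(\frac{\ln k}\epsilon(d+k\ln\frac k\delta)\big)$ for their basic algorithm. It can also improve on both at once. For $d=\Theta(k\ln k)$ and $\delta=2^{-k}$, it gives $O(k^2/\epsilon)$, whereas each of them gives $O(k^2\ln k/\epsilon)$.

## 5 Conclusion

The logarithmic overhead of collaborative PAC learning follows from a one-round inequality for a player's inverse share, once classifiers are measured by their rejection probabilities. For $d=\Theta(k)$, the resulting bound matches the $\Omega(k\ln(k/\delta)/\epsilon)$ lower bound of Blum et al. [3]. Our argument does not address two questions about other ranges of the parameters.

1. Is the term $d\ln k$ necessary when $d$ is much larger than $k$? Such a lower bound is stated in [5, Theorem 6], but later work lists the question as open [2, 6].
2. When $k$ is much larger than $d$, can the testing term $k\ln(k/\delta)$ be reduced by an equally short argument?
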